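\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\bg}{\bar g}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathsf d}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\lvert\kern-0.25ex\lvert\kern-0.25ex\lvert #1\rvert\kern-0.25ex\rvert\kern-0.25ex\rvert}
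\newcommand{\claim}[1]{\par\medskip\underline{Claim #1}.}
\newcommand{\xqed}{\hfill$\triangleleft$\par}

\title{Generalized Separation of Higher Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized separation theorems derive an approximate balance of normal vectors from the emptiness of an intersection of closed sets.
We show that every finite-dimensional topological obstruction in the intersection has the same effect.
An obstruction of dimension $k$ produces a balance of $k+1$ tuples of normals for an arbitrary product norm, and of $n+k$ individual normals for $n$ sets and a monotone product norm.
Both numbers are optimal.
The normals are Clarke normals in Banach spaces and Fr\'echet normals in Asplund spaces.
The constants do not depend on $k$, and the case $k=0$ is the separation theorem of Cuong and Kruger.
We use the result to compute exactly, in dual terms, the modulus of a transversality property of order $k$ in Asplund spaces.
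This gives an extended extremal principle of every order.
\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 49J35; 46B20; 54C20.

\section{Introduction}

The \emph{extremal principle} \cite{KruMor80,MorSha96,Mor06} and its descendants rest on one fact: closed sets that come close to each other without having a common point possess normal vectors which almost cancel.
Our aim is to replace the absence of a common point by a much weaker topological assumption, without losing anything in the estimates.

We work with nonempty subsets $\Omega_1,\ldots,\Omega_n$ of a real vector space $X$ and put $\hO:=\Omega_1\times\cdots\times\Omega_n$.
A norm and its dual are denoted by the same symbol, and $N^F$ and $N^C$ stand for the Fr\'echet and Clarke normal cones.

Zheng and Ng \cite{ZheNg11} isolated the above fact in a quantitative form, their \emph{unified separation theorem}.
Cuong and Kruger \cite[Theorem~3.1]{CuoKru} extended it to arbitrary norms on the product spaces as follows.

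\begin{theorem}\label{CK}
Let $n>1$, let $\tn{\cdot}$ be a norm on $X^{n-1}$, and let $\hO$ be closed in a Banach space $(X^n,\tn{\cdot}_+)$ on which the function $f(\hat x):=\tn{(x_1-x_n,\ldots,x_{n-1}-x_n)}$ is continuous.
Let $\widehat\omega\in\hO$ and $\eps,\delta>0$.
If
\begin{equation}\label{CK1}
\bigcap_{i=1}^n\Omega_i=\emptyset\quad\text{and}\quad f(\widehat\omega)<\inf_{\hO}f+\eps,
\end{equation}
then there are $\hat x\in\hO\cap B_\delta(\widehat\omega)$ and $\hat x^*=(x_1^*,\ldots,x_n^*)$ with
\[
\sum_{i=1}^nx_i^*=0,\quad \tn{(x_1^*,\ldots,x_{n-1}^*)}=1,\quad
d\big(\hat x^*,N^C_{\hO}(\hat x)\big)<\frac\eps\delta,\quad
\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}=f(\hat x).
\]
If $(X^n,\tn{\cdot}_+)$ is Asplund and $\tau\in(0,1)$, then $N^C$ can be replaced by $N^F$, provided that the last sum is only required to exceed $\tau f(\hat x)$.
\end{theorem}

\begin{remark}
In the Asplund part of \cite[Theorem~3.1]{CuoKru}, the continuity of $f$ follows from the compatibility condition (C1) imposed there.
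In the Clarke part it is used in the proof without being listed, and it cannot be omitted.
Indeed, let $\ell$ be a discontinuous linear functional on a Banach space $(X,\|\cdot\|)$, and $\ell(e)=1$.
Take $\Omega_1:=\{0\}$, $\Omega_2:=\{e\}$, $\tn{x}:=\|x\|+|\ell(x)|$, and the maximum norm on $X^2$.
A $\|\cdot\|$-continuous functional $x_1^*$ with $\tn{x_1^*}=1$ is dominated by $\|\cdot\|$ on the dense subspace $\ker\ell$, hence everywhere.
Thus $\ang{x_1^*,e}<\tn{e}$.
\end{remark}

Theorem~\ref{CK} is the separation tool behind the recent sequential extremal principles; see \cite{CuoKruTha} and the references there.
These, like the principles for infinite systems in \cite{MorPha}, still start from an intersection which is empty after a perturbation.

Emptiness is the first of a series of topological defects.
A set is empty if the empty map cannot be extended to a map from a point into the set.
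It fails to be path connected if some map from the ends of a segment cannot be extended to the segment.
In general, a map from the boundary of a $k$-dimensional ball may have no continuous extension to the ball.
We prove that each of these defects of $\bigcap_{i=1}^n\Omega_i$ forces generalized separation.
\begin{enumerate}
\item
Theorem~\ref{T1} replaces the first condition in \eqref{CK1} by an extension obstruction on any compact space of dimension at most $k$, and the infimum in the second one by a minimax value.
The conclusion involves $k+1$ tuples of normals.
The sets are merely closed, the norms are arbitrary, and the estimate $\eps/\delta$ is preserved.
Theorem~\ref{CK} is recovered for $k=0$.
\item
For monotone product norms, such as the $p$-norms used in \cite{ZheNg11}, Theorem~\ref{T2} needs only $n+k$ normals in total.
So all but at most $k$ of the sets contribute a single normal, as in the conventional statements.
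Example~\ref{E1} shows that neither $k+1$ nor $n+k$ can be reduced.
\item
Theorem~\ref{T3} provides a converse.
In an Asplund space, the best approximate balance of $n+k$ Fr\'echet normals near a common point \emph{equals} a primal modulus.
This modulus measures the local $(k-1)$-connectedness of the intersections $\bigcap_{i=1}^n(\Omega_i-A_i)$ for small compact sets $A_i$.
The case $k=0$ corresponds to the dual characterization of transversality in \cite{Kru05} and \cite[Theorem~4.4]{CuoKru}.
\end{enumerate}

A link between dimension and the number of active gradients is known in finite dimensions under smoothness and nondegeneracy assumptions.
It appears in the Morse theory of piecewise smooth and min-type functions \cite{AgrPalSch97,GerRub97} and in the study of higher order bottlenecks of algebraic manifolds \cite{DiR,Gui}.
The Morse index bounds for minimax critical points \cite{LazSol88} are a second order relative.
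The minimax theorems for Lipschitz functions on Banach spaces \cite{Cha81,Shi85} need no smoothness.
Applied to distances to the sets, however, they give a Clarke subgradient at a point outside the intersection, with no bound on the number of normals behind it.
We know of no published statement of the above kind for general closed sets.

Several ingredients of our proofs are borrowed.
The Ekeland principle was applied on spaces of maps in \cite{AubEke84,Shi85} and on spaces of compact sets in \cite{Szu88}; we apply it on the product of the two.
Pushing a map into a skeleton, barycentric subdivision, smoothing by infimal convolution and separable reduction are standard techniques.
The last step of the Asplund argument is the one used in \cite{CuoKru}.
The converse in Theorem~\ref{T3} ends with Peleg's version \cite{Pel67} of the KKM lemma.

Section~\ref{S2} contains the tools.
The separation theorems are proved in Section~\ref{S3} and applied to transversality and approximate stationarity in Section~\ref{S4}.

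\section{Preliminaries}\label{S2}

\paragraph*{Notation.}
The open and closed unit balls are $\B$ and $\overline\B$, and $B_r(x):=x+r\B$.
Unless another norm is named, a product of normed spaces carries the maximum norm and its dual carries the sum norm.
The letter $K$ always denotes a nonempty compact metric space, $\dim K$ is its covering dimension, and $\|\cdot\|_\infty$ is the uniform norm of maps on $K$.

An \emph{index family of order $k$} for $m$ sets consists of pairwise disjoint nonempty finite sets $J_1,\ldots,J_m$ with
\[
|J_1|+\cdots+|J_m|\le m+k.
\]
We write $J$ for their union, and $i(j):=i$ for $j\in J_i$.

\paragraph*{Normal cones and subdifferentials.}
Let $S$ be a closed subset of a Banach space and $x\in S$.
The cone $N^F_S(x)$ consists of all $x^*$ such that $\ang{x^*,x'-x}\le o(\|x'-x\|)$ as $S\ni x'\to x$, and $N^C_S(x)$ is the polar of the Clarke tangent cone.
Both constructions commute with finite products, and $N^F_S(x)\subset N^C_S(x)$.
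The symbol $\partial$ denotes the subdifferential of convex analysis.

We use the following facts from \cite[Chapter~2]{Cla83} about a Lipschitz function $G$.
The Clarke derivative $G^\circ(y;w)$ is upper semicontinuous in $y$, and $G^\circ(y;\cdot)$ is the support function of the Clarke subdifferential $\partial^CG(y)$.
The mean value inequality
\[
G(y+w)-G(y)\le\sup_{y'\in[y,y+w]}G^\circ(y';w)
\]
holds.
Moreover, $\partial^C(G_1+G_2)\subset\partial^CG_1+\partial^CG_2$, $\partial^CG=\partial G$ for convex $G$, and $\partial^Cd(\cdot,S)(x)\subset N^C_S(x)$ for $x\in S$.

\paragraph*{Variational tools.}
The first lemma is due to Ekeland \cite{Eke74}.
The second combines the fuzzy sum rule of Fabian \cite{Fab89} with the convex sum rule.

\begin{lemma}\label{EVP}
Let $f$ be a real lower semicontinuous function on a complete metric space, $f(x_0)<\inf f+\eps$ and $\lambda>0$.
Then some point $x$ with $d(x,x_0)<\lambda$ and $f(x)\le f(x_0)$ minimizes $f+(\eps/\lambda)d(\cdot,x)$.
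\end{lemma}

\begin{lemma}\label{FSR}
Let $H$ be a continuous convex function on an Asplund space, $S$ a closed set and $\sigma,\xi>0$.
If $x^\circ\in S$ is a local minimizer of $H+\sigma\|\cdot-x^\circ\|$ on $S$, then there are $x'\in B_\xi(x^\circ)$, $x\in S\cap B_\xi(x^\circ)$ and $x^*\in\partial H(x')$ with $d(-x^*,N^F_S(x))<\sigma+\xi$.
\end{lemma}

Finite products of Asplund spaces are Asplund, and separable subspaces of an Asplund space have separable duals.
On such subspaces we use the following form of a well-known approximation.

\begin{lemma}\label{SM}
Let $Y$ be a Banach space with separable dual, $F:Y\to[0,+\infty)$ a convex $\kappa$-Lipschitz function, and $\theta>0$.
There is a convex $\kappa$-Lipschitz function $\widetilde F:Y\to[0,+\infty)$ of class $C^1$ with $|\widetilde F-F|\le\theta$ and with the following property.
For any $y\in Y$ and $\xi>0$, some $y'\in B_\theta(y)$ satisfies
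\begin{equation}\label{SM1}
F(y'+w)-F(y')\ge\ang{\nabla\widetilde F(y),w}-\xi\quad\text{for all }w\in Y.
\end{equation}
\end{lemma}

\begin{proof}
The space $Y$ has an equivalent norm $|\cdot|\ge\|\cdot\|$ whose dual norm is locally uniformly rotund \cite[Chapter~II]{DGZ93}.
For $N>0$, put
\[
\widetilde F(y):=\inf_{y'\in Y}\Big\{F(y')+\frac N2|y-y'|^2\Big\}.
\]
This function is nonnegative, convex and $\kappa$-Lipschitz, and $F-\kappa^2/(2N)\le\widetilde F\le F$.
Its conjugate is $\widetilde F^*=F^*+|\cdot|^2/(2N)$.

Let $y_l\to y$, $y_l^*\in\partial\widetilde F(y_l)$ and $y^*\in\partial\widetilde F(y)$.
By the Fenchel equality, $(y_l^*)$ is a minimizing sequence for $\widetilde F^*-\ang{\cdot,y}$, and $y^*$ is a minimizer.
Evaluating this function at $(y^*+y_l^*)/2$ and using the convexity of $F^*$, we get $2|y^*|^2+2|y_l^*|^2-|y^*+y_l^*|^2\to0$.
Hence $y_l^*\to y^*$.
So $\partial\widetilde F$ is single-valued and norm continuous, and $\widetilde F$ is of class $C^1$.

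Finally, let $y'$ realize the infimum up to $\min\{\xi,1\}$.
Then $\frac N2\|y-y'\|^2\le\kappa\|y-y'\|+1$, so $\|y-y'\|<\theta$ once $N$ is large in terms of $\kappa$ and $\theta$.
Inequality \eqref{SM1} follows from
$F(y'+w)+\frac N2|y-y'|^2\ge\widetilde F(y+w)\ge\widetilde F(y)+\ang{\nabla\widetilde F(y),w}$.
\end{proof}

\paragraph*{Dimension and partitions of unity.}
The dimension of $K$ enters Section~\ref{S3} only through the next lemma.
Given a finite set $T$, a \emph{cell} is a tuple $Q=(W_1,\ldots,W_m)$ of nonempty subsets of $T$ with $\sum_i|W_i|\le m+k$.
We write $\Delta(W)$ for the simplex of probability vectors supported by $W$.

\begin{lemma}\label{TOP}
Let $\dim K\le k$, $m\ge1$, and let $\{O_v\}_{v\in T}$ be a finite open cover of $K$.
There are continuous functions $\mu_Q:K\to[0,1]$, indexed by the cells and summing to $1$, such that for every $t\in K$:
\begin{enumerate}
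\item if $\mu_Q(t)>0$, then $t\in O_v$ for all $v\in W_1\cup\cdots\cup W_m$;
\item some $(v_1,\ldots,v_m)$ belongs to $W_1\times\cdots\times W_m$ for all cells $Q$ with $\mu_Q(t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The faces of the polytope $\Delta(T)^m$ are the sets $\prod_i\Delta(W_i)$, and those of dimension at most $k$ correspond to the cells.
Repeating $m$ times a partition of unity subordinate to the cover, we obtain a continuous map $\pi:K\to\Delta(T)^m$ with this property: if $\prod_i\Delta(W_i)$ is the smallest face containing $\pi(t)$, then $t\in O_v$ for all $v\in\bigcup_iW_i$.

Suppose that $\pi(K)$ lies in the $l$-skeleton, $l>k$, and let $E$ be an $l$-face.
Its relative boundary $\partial E$ is an $(l-1)$-sphere, and $\dim\pi^{-1}(E)\le l-1$.
A continuous map into an $(l-1)$-sphere, defined on a closed subset of a compact metric space of dimension at most $l-1$, extends to the whole space \cite[Theorem~VI.4]{HurWal41}.
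Hence we can redefine $\pi$ on $\pi^{-1}(E)$, without changing it on $\pi^{-1}(\partial E)$, so that its values there lie in $\partial E$.
Doing so for all $l$-faces gives a continuous map into the $(l-1)$-skeleton.
The property above is preserved, since the smallest face containing $\pi(t)$ can only shrink.
We may therefore assume that $\pi(K)$ lies in the $k$-skeleton.

Let $\mu_Q(t)$ be the coordinate of $\pi(t)$, in the barycentric subdivision, at the barycentre of the face $Q$.
The faces with $\mu_Q(t)>0$ form a chain whose largest member is the smallest face containing $\pi(t)$.
This gives (i), and any vertex of the smallest member of the chain gives (ii).
\end{proof}

\section{Generalized separation}\label{S3}

The setting of the main theorem is as follows.
\begin{itemize}
\item[(A)]
$n\ge1$, $(X^n,\tn{\cdot}_+)$ is a Banach space, and $\hO$ is closed in it.
A linear subspace $U\subset X$ carries a complete norm $\|\cdot\|$.
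A continuous seminorm $\tn{\cdot}$ is given on $X^n$, and $u\mapsto\tn{(u,\ldots,u)}$ is continuous on $U$.
\end{itemize}
Distances and normal cones in $X^n$ and its dual refer to $\tn{\cdot}_+$.
For a linear functional $\hat x^*$ on $X^n$, we put $\tn{\hat x^*}:=\sup\{\ang{\hat x^*,\hat x}\mid\tn{\hat x}\le1\}$.
For a linear functional $x^*$ on $X$, $\|x^*\|$ is the norm of its restriction to $U$.
We abbreviate $u-\hat x:=(u-x_1,\ldots,u-x_n)$ and set
\[
D:=\{u\in U\mid\tn{u-\hat x}=0\text{ for some }\hat x\in\hO\}.
\]
In the principal case, $U=X$ and $\tn{\cdot}$ is a norm, so that $D=\bigcap_{i=1}^n\Omega_i$.
Subspaces and seminorms are allowed in order to include Theorem~\ref{CK}, where $X$ has no norm.

\begin{definition}\label{D1}
Let $K_0\subset K$ be closed (possibly empty), $\bg:K\to U$ be continuous, and $\rho>0$.
The \emph{gap} of a continuous map $g:K\to U$ and a nonempty compact set $C\subset\hO$ is
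\[
\Gamma(g,C):=\max_{t\in K}\,\min_{\hat x\in C}\tn{g(t)-\hat x}.
\]
The pair $(g,C)$ is \emph{admissible} if $\|g-\bg\|_\infty\le\rho$ and, for all $t\in K_0$, we have $g(t)=\bg(t)$ and $\min_{\hat x\in C}\tn{g(t)-\hat x}=0$.
The infimum of the gaps of admissible pairs is denoted by $\gamma$.
\end{definition}

The number $\gamma$ is a minimax counterpart of the nonintersect index of \cite{ZheNg11}.
It can be zero, and it need not be attained.

\begin{theorem}\label{T1}
Assume {\rm(A)} and $\dim K\le k$.
Let $(\bg,\bar C)$ be admissible and $\eps,\delta>0$.
Suppose that
\begin{gather}
\label{H1}
\text{no continuous }g:K\to D\text{ satisfies }g=\bg\text{ on }K_0\text{ and }\|g-\bg\|_\infty<\rho,\\
\label{H2}
\Gamma(\bg,\bar C)<\gamma+\eps.
\end{gather}
Then there is a number $M>0$ with $\gamma\le M\le\Gamma(\bg,\bar C)$ which has the following properties.
\begin{enumerate}
\item
There are $u\in U$, points $\hat x_j\in\hO$, functionals $\hat x_j^*=(x_{1j}^*,\ldots,x_{nj}^*)$ and numbers $\lambda_j\ge0$ $(j=0,\ldots,k)$ such that
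\begin{gather}
\label{T1a}
d(u,\bg(K))<\rho,\quad d(\hat x_j,\bar C)<\delta,\quad\tn{\hat x_j^*}=1,\quad\sum_{j=0}^k\lambda_j=1,\\
\label{T1b}
\delta\sum_{j=0}^k\lambda_j\,d\big(\hat x_j^*,N^C_{\hO}(\hat x_j)\big)+\rho\,\Big\|\sum_{j=0}^k\lambda_j\sum_{i=1}^nx_{ij}^*\Big\|<\eps,\\
\notag
\ang{\hat x_j^*,u-\hat x_j}=\tn{u-\hat x_j}=M\quad(j=0,\ldots,k).
\end{gather}
\item
If $U$ and $(X^n,\tn{\cdot}_+)$ are Asplund, then, for any $\eta>0$, there are such objects satisfying \eqref{T1a}, inequality \eqref{T1b} with $N^F$ in place of $N^C$, and
\[
M-\eta<\ang{\hat x_j^*,u-\hat x_j}\le\tn{u-\hat x_j}<M+\eta\quad(j=0,\ldots,k).
\]
\end{enumerate}
\end{theorem}

A norm $\|\cdot\|_n$ on $\R^n$ is \emph{monotone} if $\|a\|_n\le\|b\|_n$ whenever $|a_i|\le|b_i|$ for all $i$.
Its dual, which we write as $\|\cdot\|_n^*$, is then monotone too.
For product norms built from such norms, far fewer normals are needed.

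\begin{theorem}\label{T2}
Let $U=X$ be a Banach space, $\Omega_1,\ldots,\Omega_n$ be closed, $\tn{\cdot}_+$ be the maximum norm, and $\tn{\hat x}:=\|(\|x_1\|,\ldots,\|x_n\|)\|_n$ with $\|\cdot\|_n$ monotone.
Let the assumptions of Theorem~\ref{T1} hold with $\bar C=\bar C_1\times\cdots\times\bar C_n$.
Then there is a number $M>0$ with $\gamma\le M\le\Gamma(\bg,\bar C)$ which has the following properties.
\begin{enumerate}
\item
There are $u\in X$, an index family $J_1,\ldots,J_n$ of order $k$, points $x_j\in\Omega_{i(j)}$ and functionals $x_j^*\in X^*$ $(j\in J)$ such that
\begin{gather}
\label{T2a}
d(u,\bg(K))<\rho,\quad d(x_j,\bar C_{i(j)})<\delta,\quad\Big\|\Big(\sum_{j\in J_i}\|x_j^*\|\Big)_{i=1}^n\Big\|_n^*=1,\\
\label{T2b}
\delta\sum_{j\in J}d\big(x_j^*,N^C_{\Omega_{i(j)}}(x_j)\big)+\rho\,\Big\|\sum_{j\in J}x_j^*\Big\|<\eps,\\
\label{T2c}
\sum_{j\in J}\ang{x_j^*,u-x_j}=\Big\|\Big(\max_{j\in J_i}\|u-x_j\|\Big)_{i=1}^n\Big\|_n=M.
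\end{gather}
\item
If $X$ is Asplund, then, for any $\eta>0$, there are such objects satisfying \eqref{T2a} and inequality \eqref{T2b} with $N^F$ in place of $N^C$, for which the first two expressions in \eqref{T2c} differ from $M$ by less than $\eta$.
\end{enumerate}
\end{theorem}

Both theorems follow from one variational statement, for which we fix some notation.
Let $U,Z_1,\ldots,Z_m$ be Banach spaces, $S_i\subset Z_i$ be nonempty closed sets, and $F_i:U\times Z_i\to[0,+\infty)$ be convex Lipschitz functions.
Let $\Lambda\subset\R_+^m$ be nonempty, compact and convex, and $\nu(a):=\max_{\alpha\in\Lambda}\ang{\alpha,a}$.
The function $\nu$ is convex and nondecreasing in each variable.
Given an index family, we call numbers $\lambda_j\ge0$ $(j\in J)$ \emph{weights} if
\[
\alpha(\lambda):=\Big(\sum_{j\in J_i}\lambda_j\Big)_{i=1}^m\in\Lambda.
\]
A \emph{configuration} $P=(g,C_1,\ldots,C_m)$ consists of a continuous map $g:K\to U$ and nonempty compact sets $C_i\subset S_i$.
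We put
\[
\varphi_i^P(t):=\min_{x\in C_i}F_i(g(t),x),\quad\Phi^P(t):=\nu\big(\varphi_1^P(t),\ldots,\varphi_m^P(t)\big),\quad V(P):=\max_K\Phi^P.
\]
As before, $P$ is \emph{admissible} if $\|g-\bg\|_\infty\le\rho$, and $g=\bg$ and $\Phi^P=0$ on $K_0$.
The infimum of $V$ over admissible configurations is again denoted by $\gamma$.

\begin{proposition}\label{P1}
Let $\dim K\le k$, $\eps,\delta>0$, and let $\bar P=(\bg,\bar C_1,\ldots,\bar C_m)$ be admissible with $V(\bar P)<\gamma+\eps$.
Suppose that $V(P)>0$ for all admissible $P$ with $\|g-\bg\|_\infty<\rho$.
Then there is a number $M>0$ with $\gamma\le M\le V(\bar P)$ which has the following properties.
\begin{enumerate}
\item
There are $u\in U$, $a\in\R^m$, an index family of order $k$, weights $\lambda_j$, points $x_j\in S_{i(j)}$ and $y_j\in U\times Z_{i(j)}$, and subgradients $(u_j^*,-x_j^*)\in\partial F_{i(j)}(y_j)$ such that
\begin{gather}
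\label{P1a}
d(u,\bg(K))<\rho,\quad d(x_j,\bar C_{i(j)})<\delta,\\
\label{P1b}
\delta\sum_{j\in J}\lambda_j\,d\big(x_j^*,N^C_{S_{i(j)}}(x_j)\big)+\rho\,\Big\|\sum_{j\in J}\lambda_ju_j^*\Big\|<\eps,\\
\label{P1c}
y_j=(u,x_j),\quad F_{i(j)}(u,x_j)=a_{i(j)},\quad\ang{\alpha(\lambda),a}=M,\quad\nu(a)=M.
\end{gather}
\item
If $U,Z_1,\ldots,Z_m$ are Asplund and $\eta>0$, the same is true with $N^F$ in place of $N^C$ and with each equality in \eqref{P1c} holding up to an error less than $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Dividing the norm of $U$ by $\rho$ and the norms of the $Z_i$ by $\delta$, we assume that $\rho=\delta=1$.
Fix $\kappa\ge1$ such that all $F_i$ are $\kappa$-Lipschitz and $\sum_i\alpha_i\le\kappa$ on $\Lambda$.
With $d_H$ the Hausdorff distance, the configurations form a complete metric space under
\[
\dd(P,P'):=\max\{\|g-g'\|_\infty,d_H(C_1,C_1'),\ldots,d_H(C_m,C_m')\}.
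\]
We have $|\Phi^P-\Phi^{P'}|\le\kappa^2\dd(P,P')$.
So $V$ is Lipschitz and the admissible configurations form a closed set.

Call a configuration $P$ \emph{$\sigma$-stationary} if $\Phi^P<V(P)$ on $K_0$ and
\begin{equation}\label{ST}
V(P')\ge V(P)-\sigma\dd(P,P')
\end{equation}
for all $P'$ close enough to $P$ with $g'=g$ on $K_0$ and $C_i'\supset C_i$ for all $i$.
If $P$ is admissible and $\|g-\bg\|_\infty<1$, then all such $P'$ are admissible too.
We proceed in six steps.

\claim{1}
There are $\sigma\in(0,\eps)$ and an admissible $\sigma$-stationary $P$ such that $\dd(P,\bar P)<1$, $0<V(P)\le V(\bar P)$, and \eqref{ST} holds for all admissible $P'$.
\smallskip

Choose $\sigma\in(0,\eps)$ with $V(\bar P)<\gamma+\sigma$, and apply Lemma~\ref{EVP} with $\lambda=1$ on the admissible configurations.
The resulting $P$ has $V(P)>0$ by assumption, while $\Phi^P=0$ on $K_0$.
\xqed
\smallskip

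The number $M$ in the statement is $V(P)$.
The next claim is the core of the proof.
It concerns any stationary configuration for any convex $\kappa$-Lipschitz data, and we shall use it twice.

\claim{2}
Let $P$ be $\sigma$-stationary and $R\ge1$.
Write $\varphi:=\varphi^P$, and let
\[
\mathcal A_i:=\{(t,x)\in K\times C_i\mid F_i(g(t),x)=\varphi_i(t)\}.
\]
The following holds for all small enough $s>0$.
Suppose that to each $i$ and each $(t,x)\in\mathcal A_i$ is assigned a convex function $q:\overline\B_U\to\R$ with $q(0)\le1$ and
\begin{equation}\label{Q}
\inf\{F_i(g(t)+sh,x')\mid x'\in S_i,\ \|x'-x\|\le Rs\}\le\varphi_i(t)+sq(h)\quad(h\in\overline\B_U).
\end{equation}
Then, for any $\zeta>0$, there are $t\in K$, an index family of order $k$, weights $\lambda_j$, and points $(t_j,x_j)\in\mathcal A_{i(j)}$ with $d(t_j,t)<\zeta$, whose functions $q_j$ satisfy
\begin{gather}
\label{C2a}
\sum_{j\in J}\lambda_jq_j(h)\ge-(\sigma R+\zeta)\quad(h\in\overline\B_U),\\
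\label{C2b}
V(P)-(\sigma R+\zeta+\kappa)s\le\ang{\alpha(\lambda),\varphi(t)}\le\nu(\varphi(t))\le V(P).
\end{gather}

Choose $c>0$ such that $K_1:=\{t\mid\Phi^P(t)\ge V(P)-c\}$ does not meet $K_0$.
Let $\chi:K\to[0,1]$ be continuous, equal to $0$ on $K_0$ and to $1$ on $K_1$.
Take $s$ so small that $(\kappa^2+\sigma R)s<c$ and the stationarity inequality applies within distance $Rs$ of $P$.

The last two inequalities in \eqref{C2b} always hold, and $\sum_j\lambda_jq_j(0)\le\kappa$.
It is therefore enough to find data as in the claim with
\begin{equation}\label{C2c}
\ang{\alpha(\lambda),\varphi(t)}+s\sum_{j\in J}\lambda_jq_j(h)\ge V(P)-(\sigma R+\zeta)s\quad\text{for all }h\in\overline\B_U.
\end{equation}
Suppose that there are none.
Put $\xi:=\zeta s/(3\kappa^2)$, and choose $r\in(0,\zeta)$ such that $\|g(t)-g(t')\|\le\xi$ whenever $d(t,t')<r$.
For such $t,t'$ we also have $|\varphi_i(t)-\varphi_i(t')|\le\kappa\xi$.
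Cover $K$ by the open balls $O_v$ of radius $r$ centred at the points $v$ of a finite set $T\subset K$.
For each $i$ and $v\in T$, pick $x_{iv}$ with $(v,x_{iv})\in\mathcal A_i$, and let $q_{iv}$ be the assigned function.
Let $\mu_Q$ be the functions from Lemma~\ref{TOP}.

Consider a cell $Q=(W_1,\ldots,W_m)$ with $\mu_Q(t_Q)>0$ for some $t_Q\in K$.
The sets $\{i\}\times W_i$ form an index family of order $k$, and $d(v,t_Q)<\zeta$ for all $v\in\bigcup_iW_i$.
So \eqref{C2c} fails for this family, with $t=t_Q$, whatever the weights are.
Its left-hand side is linear in $\lambda$ on the compact convex set of weights, and convex in $h$.
By the minimax theorem \cite{Fan53}, $\inf_h\max_\lambda=\max_\lambda\inf_h$ for this function.
Computing the maximum over $\lambda$, we obtain an $h_Q\in\overline\B_U$ such that
\begin{equation}\label{C2d}
\nu(a^Q)<V(P)-(\sigma R+\zeta)s,\quad\text{where}\quad a_i^Q:=\varphi_i(t_Q)+s\max_{v\in W_i}q_{iv}(h_Q).
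\end{equation}
Define the continuous maps $h(t):=\sum_Q\mu_Q(t)h_Q\in\overline\B_U$ and $a(t):=\sum_Q\mu_Q(t)a^Q\in\R^m$.

Fix $t\in K$ and take $v_1,\ldots,v_m$ as in Lemma~\ref{TOP}\,(ii).
Since $q_{iv_i}$ is convex and $v_i\in W_i$ for every cell with $\mu_Q(t)>0$,
\[
\varphi_i(v_i)+sq_{iv_i}(h(t))\le\sum_Q\mu_Q(t)\big(\varphi_i(t_Q)+\kappa\xi+sq_{iv_i}(h_Q)\big)\le a_i(t)+\kappa\xi.
\]
Now use \eqref{Q} at $(v_i,x_{iv_i})$ and the estimate $\|g(t)-g(v_i)\|\le\xi$.
They give an $x'\in S_i$ with $d(x',C_i)\le Rs$ and
\begin{equation}\label{C2e}
F_i(g(t)+sh(t),x')<a_i(t)+3\kappa\xi.
\end{equation}
The same $x'$ satisfies \eqref{C2e} on a neighbourhood of $t$, so finitely many such points serve all $t\in K$.
Add them to $C_i$ to obtain $C_i'$, and put $P':=(g+s\chi h,C_1',\ldots,C_m')$.
Then $\dd(P,P')\le Rs$.

On $K_1$, inequalities \eqref{C2d} and \eqref{C2e} yield
\[
\Phi^{P'}(t)\le\nu(a(t))+3\kappa^2\xi\le\sum_Q\mu_Q(t)\nu(a^Q)+\zeta s<V(P)-\sigma Rs.
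\]
Outside $K_1$, we have $\Phi^{P'}\le\Phi^P+\kappa^2s<V(P)-c+\kappa^2s<V(P)-\sigma Rs$.
Since $K$ is compact, $V(P')<V(P)-\sigma Rs$, which contradicts \eqref{ST}.
\xqed

\claim{3}
Assertion (i) is true.
\smallskip

Let $P$ and $\sigma$ be as in Claim~1.
Choose $R>1$ with $\sigma R<\eps$, and $L>\max\{\kappa,(2\kappa+1)/(R-1)\}$.
Put $G_i(u,x):=F_i(u,x)+Ld(x,S_i)$.
For $s>0$, $(t,x)\in\mathcal A_i$ and $y:=(g(t),x)$, define
\[
\psi(h,z):=\sup_{\|y'-y\|\le s}G_i^\circ(y';(h,z)),\qquad q(h):=\inf_{\|z\|\le1}\psi(h,z).
\]
The function $\psi$ is continuous and sublinear, and $\psi(h,0)\le\kappa\|h\|$.
Hence $q$ is finite and convex, and $q(h)\le\kappa\|h\|$.

To check \eqref{Q}, take $h\in\overline\B_U$, $\xi\in(0,1)$, and $z$ with $\|z\|\le1$ and $\psi(h,z)<q(h)+\xi$.
By the mean value inequality,
\[
G_i(y+s(h,z))<\varphi_i(t)+s(q(h)+\xi).
\]
Since $F_i(y+s(h,z))\ge\varphi_i(t)-\kappa s$, it follows that $d(x+sz,S_i)\le(2\kappa+1)s/L<(R-1)s$.
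As $S_i$ is closed and $L>\kappa$, there is an $x'\in S_i$ with $\|x'-x-sz\|\le(R-1)s$ and $\kappa\|x'-x-sz\|\le Ld(x+sz,S_i)$.
Then $\|x'-x\|\le Rs$ and $F_i(g(t)+sh,x')\le G_i(y+s(h,z))$.
Letting $\xi\downarrow0$ gives \eqref{Q}.

Apply Claim~2 with $\zeta=s$ along a sequence $s\downarrow0$.
After relabelling and passing to a subsequence, the index family is fixed and $t$, $\lambda_j$, $x_j$ converge.
We keep these symbols for the limits, and put $u:=g(t)$, $a:=\varphi(t)$ and $y_j:=(u,x_j)$.
Then $(t,x_j)\in\mathcal A_{i(j)}$, so \eqref{C2b} gives \eqref{P1c}.
Conditions \eqref{P1a} follow from $\dd(P,\bar P)<1$.
By \eqref{C2a} and the upper semicontinuity of the Clarke derivative,
\[
\sum_{j\in J}\lambda_jG_{i(j)}^\circ(y_j;(h,z_j))+\sigma R\max\big\{\|h\|,\max_j\|z_j\|\big\}\ge0
\]
on the unit sphere of $U\times\prod_jZ_{i(j)}$, hence everywhere.
The convex sum rule at the origin provides $(u_j^*,w_j^*)\in\partial^CG_{i(j)}(y_j)$ with
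\[
\Big\|\sum_j\lambda_ju_j^*\Big\|+\sum_j\lambda_j\|w_j^*\|\le\sigma R<\eps.
\]
By the Clarke sum rule, $w_j^*=n_j^*-x_j^*$ with $(u_j^*,-x_j^*)\in\partial F_{i(j)}(y_j)$ and $n_j^*\in N^C_{S_{i(j)}}(x_j)$.
This proves \eqref{P1b}.
\xqed
\smallskip

From now on the spaces are Asplund, and $P$ and $\sigma$ are still those of Claim~1.
Given an index family, numbers $\lambda_j\ge0$ and $s>0$, and points $y_j'\in U\times Z_{i(j)}$ and $\tilde x_j\in Z_{i(j)}$, we consider on $U\times\prod_jZ_{i(j)}$ the function and the set
\begin{equation}\label{HE}
\begin{gathered}
H(h,w):=\sum_{j\in J}\lambda_jF_{i(j)}\big(y_j'+(h,w_j-\tilde x_j)\big),\\
E:=\{(h,w)\mid\|h\|<s,\ w_j\in S_{i(j)}\cap B_s(\tilde x_j)\ (j\in J)\}.
\end{gathered}
\end{equation}

\claim{4}
There are closed separable subspaces $U'\supset g(K)$ of $U$ and $Z_i'\supset C_i$ of $Z_i$ with the following property.
If $y_j'\in U'\times Z'_{i(j)}$ and $\tilde x_j\in Z'_{i(j)}$ for all $j$, then $H$ has the same infimum on $E$ as on $E':=E\cap(U'\times\prod_jZ'_{i(j)})$.
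\smallskip

Start with countable dense subsets of $g(K)$ and of the $C_i$, and repeat the following two operations infinitely often.
First, replace the current sets by their rational spans.
Second, consider the countably many choices of data in \eqref{HE} with rational $\lambda_j$ and $s$, with points from the current sets, and with $E\ne\emptyset$.
For each of them, add the components of a minimizing sequence of $H$ on $E$.
Let $U'$ and $Z_i'$ be the closures of the resulting unions.
The assertion then holds for all data used in the construction.

Now take any data in the primed spaces and any $e\in E$.
Choose a rational radius slightly smaller than $s$, and then approximate $\lambda_j$, $y_j'$ and $\tilde x_j$.
This gives data used in the construction whose set $E_1$ satisfies $e\in E_1\subset E$, and whose function is as close to $H$ as we wish, uniformly on the bounded set $E$.
Hence $\inf_{E'}H\le H(e)$.
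\xqed
\smallskip

Let $\theta\in(0,1)$ be small.
Apply Lemma~\ref{SM} to the restriction of $F_i$ to $U'\times Z_i'$ to get $\widetilde F_i$.
Let $\widetilde\varphi$, $\widetilde\Phi$ and $\widetilde V$ correspond to the data $U'$, $S_i\cap Z_i'$ and $\widetilde F_i$.
On configurations lying in the primed spaces, $|\widetilde\Phi-\Phi|\le\kappa\theta$.
Below, the constants in $O(\cdot)$ do not depend on $\theta$.

\claim{5}
For small $\theta$, there is a configuration $\widetilde P=(\tilde g,\widetilde C_1,\ldots,\widetilde C_m)$ in the primed spaces which is $\sigma_1$-stationary for the new data, where $\sigma_1:=\sigma+3\kappa\sqrt\theta$.
It satisfies $\dd(\widetilde P,P)<\sqrt\theta$ and $\widetilde V(\widetilde P)=M+O(\sqrt\theta)$.
\smallskip

The configurations that lie in the primed spaces and are admissible for the original data form a complete metric space containing $P$.
On this space, the function $\widetilde V+\sigma\dd(\cdot,P)$ is at least $M-\kappa\theta$ by Claim~1, and its value at $P$ is at most $M+\kappa\theta$.
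Apply Lemma~\ref{EVP} to it with $3\kappa\theta$ and $\sqrt\theta$ in place of $\eps$ and $\lambda$.
We get $\widetilde P$ with $\dd(\widetilde P,P)<\sqrt\theta$, and by the triangle inequality $\widetilde P$ minimizes $\widetilde V+\sigma_1\dd(\cdot,\widetilde P)$ on this space.
Moreover, $|\widetilde V(\widetilde P)-M|\le\kappa\theta+\kappa^2\sqrt\theta$.
For small $\theta$, we have $\|\tilde g-\bg\|_\infty<1$, and $\widetilde\Phi^{\widetilde P}\le\kappa\theta<\widetilde V(\widetilde P)$ on $K_0$.
The stationarity follows.
\xqed

\claim{6}
Assertion (ii) is true.
\smallskip

The gradient $\nabla\widetilde F_i$ is continuous and $\tilde g(K)\times\widetilde C_i$ is compact.
Hence, for all small enough $s\in(0,\theta)$,
\[
\widetilde F_i(y+sw)\le\widetilde F_i(y)+s\ang{\nabla\widetilde F_i(y),w}+\theta s\quad(y\in\tilde g(K)\times\widetilde C_i,\ \|w\|\le1).
\]
So \eqref{Q} holds for the new data and $\widetilde P$, with $R=1$ and the affine functions
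\[
q(h):=\theta+\inf\big\{\ang{\nabla\widetilde F_i(\tilde g(t),x),(h,z)}\mid z\in Z_i',\ \|z\|\le1,\ x+sz\in S_i\big\}.
\]
Clearly $q(0)\le\theta$.
Fix such an $s$ to which Claim~2 applies.
Choose $\zeta\in(0,\theta)$ such that $\|\tilde g(t)-\tilde g(t')\|<\theta$ whenever $d(t,t')<\zeta$.
Claim~2 gives $t$, an index family, weights $\lambda_j$ and points $(t_j,\tilde x_j)$.
Put $\tilde y_j:=(\tilde g(t_j),\tilde x_j)$.
By \eqref{C2a},
\[
\sum_{j\in J}\lambda_j\ang{\nabla\widetilde F_{i(j)}(\tilde y_j),(h,w_j-\tilde x_j)}\ge-(\sigma_1+\theta+\kappa\theta)s\quad\text{for all }(h,w)\in E'.
\]
Choose $y_j'\in B_\theta(\tilde y_j)$ in $U'\times Z'_{i(j)}$ satisfying \eqref{SM1} with $\xi=\theta s$, and form $H$ as in \eqref{HE}.
Then
\[
H\ge H(0,\tilde x)-\sigma_2s\quad\text{on }E',\qquad\sigma_2:=\sigma_1+\theta+2\kappa\theta.
\]
By Claim~4, this inequality holds on all of $E$.

For small $\theta$ we have $\sigma_2<\eps$.
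Choose $\sigma_3\in(\sigma_2,\eps)$ and $s'\in(0,s)$ with $\sigma_2s<\sigma_3s'$.
Apply Lemma~\ref{EVP} to $H$ on the closed set of points of $E$ within distance $s'$ of $(0,\tilde x)$, with $\sigma_3s'$ and $s'$ in place of $\eps$ and $\lambda$.
We get a point $e$ at distance less than $s'$ from $(0,\tilde x)$.
It is therefore a local minimizer of $H+\sigma_3\|\cdot-e\|$ on $U\times\prod_jS_{i(j)}$.
Lemma~\ref{FSR} and the convex sum rule now give points $x_j\in S_{i(j)}\cap B_s(\tilde x_j)$ and $y_j\in B_s(y_j')$, and subgradients $(u_j^*,-x_j^*)\in\partial F_{i(j)}(y_j)$, with
\[
\Big\|\sum_j\lambda_ju_j^*\Big\|+\sum_jd\big(\lambda_jx_j^*,N^F_{S_{i(j)}}(x_j)\big)<\eps.
\]
This is \eqref{P1b} for Fr\'echet normal cones.

Put $u:=\tilde g(t)$ and $a:=\widetilde\varphi^{\widetilde P}(t)$.
The distances in \eqref{P1a} are at most $\dd(P,\bar P)+\sqrt\theta+\theta$, which is less than $1$ for small $\theta$.
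Both $y_j$ and $(u,x_j)$ lie within $2\theta$ of $\tilde y_j$.
Hence
\[
F_{i(j)}(u,x_j)=\widetilde F_{i(j)}(\tilde y_j)+O(\theta)=\widetilde\varphi^{\widetilde P}_{i(j)}(t_j)+O(\theta)=a_{i(j)}+O(\theta).
\]
By \eqref{C2b} and Claim~5, both $\ang{\alpha(\lambda),a}$ and $\nu(a)$ equal $M+O(\sqrt\theta)$.
All errors are less than $\eta$ when $\theta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Apply Proposition~\ref{P1} with $m=1$, $\Lambda=\{1\}$, $Z_1=X^n$, $S_1=\hO$ and $F_1(u,\hat x):=\tn{u-\hat x}$.
If $V(P)=0$, then $g(K)\subset D$, so the positivity assumption follows from \eqref{H1}.
We get at most $k+1$ indices, and we repeat one of them with zero weight if there are fewer.

Since $F_1$ is sublinear, the inclusion $(u_j^*,-\hat x_j^*)\in\partial F_1(y_j)$ means that
\[
\ang{u_j^*,h}-\ang{\hat x_j^*,\hat z}\le\tn{h-\hat z}\quad(h\in U,\ \hat z\in X^n),
\]
with equality at $(h,\hat z)=y_j$.
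Taking $\hat z=(h,\ldots,h)$ shows that $u_j^*=\sum_ix_{ij}^*$ on $U$.
Taking $h=0$ shows that $\tn{\hat x_j^*}\le1$.
The equality at $y_j$ gives $\tn{\hat x_j^*}=1$ as soon as $F_1(y_j)>0$.

In case (i), $y_j=(u,\hat x_j)$ and $F_1(y_j)=M>0$, and we are done.
In case (ii), the numbers $F_1(y_j)$, $\tn{u-\hat x_j}$ and $\ang{\hat x_j^*,u-\hat x_j}$ tend to $M$ as the error in \eqref{P1c} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose $\eps_0\in(0,\eps)$ which still satisfies \eqref{H2}.
Apply Proposition~\ref{P1} with $\eps_0$, $m=n$, $Z_i=X$, $S_i=\Omega_i$, $F_i(u,x):=\|u-x\|$ and $\Lambda:=\{\alpha\in\R^n_+\mid\|\alpha\|_n^*\le1\}$.
Then $\nu=\|\cdot\|_n$ on $\R_+^n$, and $V(P)=\Gamma(g,\prod_iC_i)$.
Replacing a compact set $C\subset\hO$ by the product of its projections preserves admissibility and does not increase the gap.
So the two meanings of $\gamma$ agree.

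The subgradients obtained have the form $(u_j^*,-u_j^*)$ with $\|u_j^*\|\le1$.
Put $x_j^*:=\lambda_ju_j^*$.
Then \eqref{T2b} holds with $\eps_0$ and the appropriate cones.
Let $\beta$ be the dual norm appearing in \eqref{T2a}, and let $M_1$ and $M_2$ be the first two expressions in \eqref{T2c}.
We have $\beta\le\|\alpha(\lambda)\|_n^*\le1$ and $M_1\le\beta M_2$.

In case (i), $\ang{u_j^*,u-x_j}=\|u-x_j\|=a_{i(j)}$.
Hence $M_1=M_2=M$ and $\beta=1$.
In case (ii), the same relations hold approximately, so $M_1,M_2\to M$ and $\beta\to1$ as the error in \eqref{P1c} tends to zero.
It remains to divide all $x_j^*$ by $\beta$, once $\beta>\eps_0/\eps$ and the error is small enough.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
Theorem~\ref{T1} contains Theorem~\ref{CK}.
Let $K$ be a point, $k=0$, $K_0=\emptyset$, $U=\{0\}$ and $\bar C=\{\widehat\omega\}$, and take $f$ as the seminorm on $X^n$.
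Conditions \eqref{H1} and \eqref{H2} become \eqref{CK1}.
A functional $\hat x^*$ has dual norm $1$ with respect to $f$ exactly when $\sum_ix_i^*=0$ and $\tn{(x_1^*,\ldots,x_{n-1}^*)}=1$.
In that case $\ang{\hat x^*,-\hat x}=\sum_{i<n}\ang{x_i^*,x_n-x_i}$.
For the Asplund part, choose $\eta$ with $M-\eta>\tau(M+\eta)$.
\item
Let $K$ be the $k$-dimensional ball and $K_0$ its boundary, $k\ge1$.
Condition \eqref{H1} holds for every $\rho$ if $\bg|_{K_0}$ is not homotopic to a constant in $D$.
Thus, in Theorem~\ref{T2}, an intersection that is not path connected gives a balance of at most $n+1$ normals, and a noncontractible loop gives a balance of at most $n+2$ normals.
\item
Since $\gamma\ge0$, condition \eqref{H2} holds whenever $\Gamma(\bg,\bar C)<\eps$.
\end{enumerate}
\end{remark}

The numbers $k+1$ and $n+k$ cannot be reduced, for either type of normals.

\begin{example}\label{E1}
Let $N:=n+k\ge2$, let $U=X$ be the Euclidean space $\R^{N-1}$, and let both norms on $X^n$ be the maximum norm.
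Take unit vectors $e_1,\ldots,e_N$ forming a regular simplex centred at $0$.
Up to a factor, $\sum_le_l=0$ is the only linear relation between them.
Put
\[
H_l:=\{x\mid\ang{e_l,x}\le-1\},\qquad\Omega_i:=H_i\ \ (i<n),\qquad\Omega_n:=H_n\cup\cdots\cup H_N.
\]
Any $N-1$ of the half-spaces have a common point, while all $N$ do not.
So $D=\emptyset$ if $k=0$.
If $k\ge1$, then $D$ is a union of $k+1$ convex polyhedra whose nerve is the boundary of a $k$-simplex.
By the nerve theorem \cite{Bjo95}, $D$ is homotopy equivalent to the $(k-1)$-sphere.
Let $K$ be the closed unit ball of $\R^k$ and $K_0$ its boundary.
Let $\bg$ be positively homogeneous and restrict to a homotopy equivalence $K_0\to D$ (for $k=0$, let $\bg:=0$).
Then \eqref{H1} holds with $\rho=1$.

Every point of $\bg(K)$ is within distance $1$ of each $\Omega_i$.
So for any $\eps>0$ there is an admissible pair $(\bg,\prod_i\bar C_i)$ with gap less than $1+\eps$.
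If an admissible pair $(g,C)$ had gap $r<1$, then $g/(1-r)$ would map $K$ into $D$.
This is impossible, because its restriction to $K_0$ is homotopic in $D$ to $\bg|_{K_0}$ by scaling.
Thus $\gamma=1$.

Suppose that one of the conclusions of Theorem~\ref{T2} holds with fewer than $N$ points, for $\delta=1$ and a sequence $\eps=\eta\downarrow0$.
The cone $N^C_{\Omega_i}(x)$ lies in the convex cone generated by those $e_l$ which occur in the definition of $\Omega_i$ and satisfy $\ang{e_l,x}=-1$.
The latter cone has a closed graph as a function of $x$.
Passing to the limit along a subsequence, we get $u$, fewer than $N$ points $x_j$, and vectors $x_j^*=\sum_l\beta_{jl}e_l$, where $\beta_{jl}\ge0$ and $\beta_{jl}=0$ unless $\ang{e_l,x_j}=-1$.
They satisfy
\[
\sum_jx_j^*=0,\qquad\sum_j\|x_j^*\|=1=\sum_j\ang{x_j^*,u-x_j}=\sum_{j,l}\beta_{jl}.
\]
By the equality case of the triangle inequality, each $x_j^*$ involves at most one $e_l$.
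Since the sum is zero, all $N$ vectors $e_l$ must occur, a contradiction.

The same argument applies to the vectors $\lambda_jx_{ij}^*$ of Theorem~\ref{T1}.
It shows that $\Omega_n$ alone has to supply $k+1$ different normals.
\end{example}

\section{Transversality and approximate stationarity of higher order}\label{S4}

In this section $X$ is a Banach space, the sets $\Omega_i$ are closed, $\bx\in\bigcap_{i=1}^n\Omega_i$, and we restrict ourselves to the maximum norm.
Conventional transversality \cite{Kru05,CuoKru} requires that a point close to small translates $\Omega_i-a_i$ be proportionally close to their intersection.
We replace the point by a $k$-dimensional family of points, and the vectors $a_i$ by compact sets.

\begin{definition}\label{D2}
Let $\alpha>0$.
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is \emph{$\alpha$-transversal of order $k$} at $\bx$ if there is an $\eps>0$ with the following property.
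Let $A_1,\ldots,A_n\subset\eps\B$ be nonempty compact sets, $\dim K\le k$, $\bg:K\to B_\eps(\bx)$ be continuous, $\rho>0$, and
\[
d(\bg(t),\Omega_i-A_i)<\alpha\rho\quad\text{for all }t\in K\text{ and all }i.
\]
Then there is a continuous $g:K\to\bigcap_{i=1}^n(\Omega_i-A_i)$ with $\|g-\bg\|_\infty<\rho$, which coincides with $\bg$ wherever $\bg$ already takes values in this intersection.

The supremum of such $\alpha$ (zero if there are none) is denoted by $\tr_k$.
The collection is \emph{approximately stationary of order $k$} at $\bx$ if $\tr_k=0$.
\end{definition}

The corresponding dual constant is
\[
\vartheta_k:=\lim_{r\downarrow0}\,\inf\Big\{\Big\|\sum_{j\in J}x_j^*\Big\|\ \Big|\ x_j\in\Omega_{i(j)}\cap B_r(\bx),\ x_j^*\in N^F_{\Omega_{i(j)}}(x_j),\ \sum_{j\in J}\|x_j^*\|=1\Big\}.
\]
The infimum is also taken over all index families $J_1,\ldots,J_n$ of order $k$, and $\inf\emptyset:=+\infty$.

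\begin{theorem}\label{T3}
For every $k\ge0$, we have $\tr_k\le\vartheta_k$.
If $X$ is Asplund, then $\tr_k=\vartheta_k$.
\end{theorem}

\begin{proof}
We assume that $\bx=0$.

\claim{1}
If $X$ is Asplund, then $\tr_k\ge\vartheta_k$.
\smallskip

Let $0<\alpha<\alpha'<\vartheta_k$.
Choose $r>0$ for which the infimum in the definition of $\vartheta_k$ exceeds $\alpha'$.
Then choose $\eps>0$ with
\[
\sqrt\eps+4\eps<r\quad\text{and}\quad\alpha+2\sqrt\eps<\alpha'(1-2\sqrt\eps).
\]
Take $A_i$, $K$, $\bg$ and $\rho$ as in Definition~\ref{D2}.
The sets $\Theta_i:=\Omega_i-A_i$ are closed, and $d(\bg(t),\Theta_i)<2\eps$.
Decreasing $\rho$ if necessary, we assume that $\alpha\rho\le2\eps$.
Put $K_0:=\bg^{-1}(\bigcap_i\Theta_i)$.
Let $\bar C_i$ consist of $\bg(K_0)$ and finitely many points of $\Theta_i$ within distance $\alpha\rho$ of $\bg(K)$, chosen so that $d(\bg(t),\bar C_i)<\alpha\rho$ on $K$.

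Suppose that the required map $g$ does not exist.
Apply Theorem~\ref{T2}\,(ii) to the sets $\Theta_i$, with $\alpha\rho$ and $\sqrt\eps$ in place of $\eps$ and $\delta$.
It gives an index family of order $k$, points $y_j\in\Theta_{i(j)}$ with $\|y_j\|<\sqrt\eps+3\eps$, functionals $y_j^*$, and normals $x_j^*\in N^F_{\Theta_{i(j)}}(y_j)$ such that
\[
\sum_j\|y_j^*\|=1,\qquad\Big\|\sum_jy_j^*\Big\|<\alpha,\qquad\sum_j\|x_j^*-y_j^*\|<2\sqrt\eps.
\]
Write $y_j=x_j-a_j$ with $x_j\in\Omega_{i(j)}$ and $a_j\in A_{i(j)}$.
Then $\|x_j\|<r$.
Since $\Omega_{i(j)}-a_j\subset\Theta_{i(j)}$, we have $x_j^*\in N^F_{\Omega_{i(j)}}(x_j)$.
Hence $\alpha'(1-2\sqrt\eps)\le\|\sum_jx_j^*\|<\alpha+2\sqrt\eps$, contrary to the choice of $\eps$.
\xqed
\smallskip

For the opposite inequality, let the collection be $\alpha$-transversal of order $k$, with $\eps$ as in Definition~\ref{D2}.
Fix an index family of order $k$, points $x_j\in\Omega_{i(j)}\cap\frac\eps2\B$, and normals $x_j^*\in N^F_{\Omega_{i(j)}}(x_j)$ with $\sum_j\|x_j^*\|=1$.
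We have to show that $\|\sum_jx_j^*\|\ge\alpha$.

Fix $\tau\in(0,1)$ and unit vectors $e_j$ with $\ang{x_j^*,e_j}\ge\tau\|x_j^*\|$.
Let $0<r<\min\{1,\eps/6,\tau\alpha\eps\}$, and put $S_j:=\Omega_{i(j)}-x_j-re_j$.
Note that $d(0,S_j)\le r$.
The polytope $\Pi:=\prod_i\Delta(J_i)$ has dimension at most $k$.
With a face $Q=\prod_i\Delta(W_i)$ we associate the $1$-Lipschitz function
\[
\Phi_Q(u):=\max_{1\le i\le n}\,\min_{j\in W_i}d(u,S_j).
\]
If $Q'\subset Q$, then $\Phi_Q\le\Phi_{Q'}$.
For an integer $N>1$, put
\[
s:=\frac rN,\qquad\rho:=\frac s{\tau\alpha},\qquad\ell_{p,l}:=r-ps+l(\rho+2s)\quad(0\le p<N,\ 0\le l\le k).
\]
Take $N$ so large that $\beta:=\ell_{N-1,k}<r^2$.
Then $0<\ell_{p,l}\le2r$ for all $p$ and $l$.

\claim{2}
Let $Q$ be a face, $\ell\in(0,2r]$, $\dim K\le k$, $K_0\subset K$ be closed, and $H:K\to\eps\B$ be continuous.
Suppose that $\Phi_Q\circ H\le\ell+s$ on $K$ and $\Phi_Q\circ H<\ell$ on $K_0$.
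Then there is a continuous $g:K\to X$ with $\Phi_Q\circ g\le\ell$, $\|g-H\|_\infty<\rho$, and $g=H$ on $K_0$.
\smallskip

Put $\Theta_i:=\bigcup_{j\in W_i}S_j$.
Since $s<\alpha\rho$, there is a finite set $Y_i\subset\Theta_i$ with $d(H(t),Y_i)<\ell+\alpha\rho$ on $K$ and $d(H(t),Y_i)<\ell$ on $K_0$.
Let $E_i$ be the image of the compact set $H(K)-Y_i$ under the radial retraction onto $\ell\overline\B$.
Then $d(H(t),\Theta_i+E_i)<\alpha\rho$ on $K$, and $H(K_0)\subset\Theta_i+E_i$.
Moreover, $\Theta_i+E_i=\Omega_i-A_i$ for the compact set $A_i:=\{x_j+re_j\mid j\in W_i\}-E_i\subset\eps\B$.
Definition~\ref{D2} now provides $g$.
\xqed

\claim{3}
For each $p=0,\ldots,N-1$, there is a continuous $G_p:\Pi\to X$ with $\|G_p\|_\infty\le p\rho$ such that $\Phi_Q\circ G_p\le\ell_{p,\dim Q}$ on every face $Q$.
\smallskip

Put $G_0:=0$.
Given $G_p$ with $p<N-1$, we construct a homotopy $H$ on $\Pi\times[0,1]$ starting at $G_p$, by induction on the dimension $l$ of the faces.
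For each $l$-face $Q$, it will satisfy
\begin{equation}\label{HOM}
\|H\|\le(p+1)\rho\ \text{ and }\ \Phi_Q\circ H\le\ell_{p,l}+\rho\ \text{ on }Q\times[0,1],\qquad
\Phi_Q\circ H\le\ell_{p+1,l}\ \text{ on }Q\times\{1\}.
\end{equation}
When we reach $Q$, the map $H$ is already defined on $K:=(Q\times\{0\})\cup K_0$, where $K_0:=\partial Q\times[0,1]$.
(The set $K_0$ is empty if $l=0$.)
We have $\dim K=l\le k$, and $\|H\|\le N\rho<\eps$ on $K$.
On $K_0$,
\[
\Phi_Q\circ H\le\ell_{p,l-1}+\rho=\ell_{p+1,l}-s.
\]
On $Q\times\{0\}$, we have $\Phi_Q\circ H\le\ell_{p,l}=\ell_{p+1,l}+s$.
Let $g$ be given by Claim~2 with $\ell=\ell_{p+1,l}$.
Take a retraction $\pi:Q\times[0,1]\to K$, and extend $H$ by
\[
H(t,c):=(1-c)H(\pi(t,c))+c\,g(\pi(t,c))\quad(t\in Q,\ c\in[0,1]).
\]
This agrees with the old values on $K$, because $g=H$ on $K_0$.
Every new value is either an old value on $K_0$ or lies within $\rho$ of $G_p(Q)$.
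The values on $Q\times\{1\}$ are values of $g$.
So \eqref{HOM} holds.
When all faces have been treated, put $G_{p+1}:=H(\cdot,1)$.
\xqed

\claim{4}
There is a $u\in X$ with $\|u\|\le r/(\tau\alpha)$ and $d(u,S_j)<r^2$ for all $j\in J$.
\smallskip

This is the KKM argument for a product of simplices \cite{Pel67}.
For $t=(t_j)_{j\in J}\in\Pi$, put $\psi_j(t):=\max\{d(G_{N-1}(t),S_j)-\beta,0\}$ and $\Psi_i(t):=\sum_{j\in J_i}\psi_j(t)$.
By Brouwer's theorem, the self-map of $\Pi$ with coordinates $(t_j+\psi_j(t))/(1+\Psi_{i(j)}(t))$ has a fixed point $t$.
At this point, $\psi_j(t)=t_j\Psi_{i(j)}(t)$ for all $j$.
Apply Claim~3 to the smallest face containing $t$.
For each $i$, it gives a $j\in J_i$ with $t_j>0$ and $\psi_j(t)=0$.
Hence $\Psi_i(t)=0$ for all $i$, and $u:=G_{N-1}(t)$ is as required.
\xqed
\smallskip

Choose $y_j\in S_j$ with $\|y_j-u\|<r^2$.
The points $x_j+re_j+y_j$ belong to $\Omega_{i(j)}$ and lie within $O(r)$ of $x_j$.
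By the definition of Fr\'echet normals, $\ang{x_j^*,re_j+u}\le o(r)$ as $r\downarrow0$.
Summing over $j$, we obtain
\[
\tau r\le\frac r{\tau\alpha}\Big\|\sum_jx_j^*\Big\|+o(r).
\]
Letting $r\downarrow0$ and then $\tau\uparrow1$ gives $\|\sum_jx_j^*\|\ge\alpha$.
Thus $\vartheta_k\ge\tr_k$.
\end{proof}

The case where both constants vanish is an \emph{extended extremal principle of order $k$}.
For $k=0$, its dual condition is the one in the conventional extended extremal principle; cf.\ \cite[Corollary~4.5]{CuoKru}.

\begin{corollary}
Let $X$ be Asplund.
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is approximately stationary of order $k$ at $\bx$ if and only if, for any $\eps>0$, there are an index family of order $k$, points $x_j\in\Omega_{i(j)}\cap B_\eps(\bx)$ and normals $x_j^*\in N^F_{\Omega_{i(j)}}(x_j)$ such that
\[
\Big\|\sum_{j\in J}x_j^*\Big\|<\eps,\qquad\sum_{j\in J}\|x_j^*\|=1.
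\]
\end{corollary}

When $\vartheta_k$ is positive, the intersection has no small holes up to the corresponding dimension.

\begin{corollary}
Let $X$ be Asplund, $0<\alpha<\vartheta_k$ and $1\le l\le k$.
For all small $r>0$, every continuous map from the unit sphere of $\R^l$ into $\bigcap_i\Omega_i\cap B_r(\bx)$ extends to a continuous map from the closed unit ball into $\bigcap_i\Omega_i\cap B_{(1+1/\alpha)r}(\bx)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{T3}, the collection is $\alpha$-transversal of order $k$.
Extend the map to the ball as a cone with vertex $\bx$, and use Definition~\ref{D2} with $A_i:=\{0\}$ and $\rho:=r/\alpha$.
\end{proof}

Clearly $\tr_0\ge\tr_1\ge\cdots$.
The properties of different orders are all distinct.

\begin{example}
Let $n\ge2$ and $k\ge1$.
Take the sets of Example~\ref{E1} with the half-spaces $H_l$ replaced by $\{x\mid\ang{e_l,x}\le0\}$, and let $\bx:=0$.
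Every nonzero Fr\'echet normal to one of these sets is a positive multiple of a single $e_l$.
Each $e_l$ occurs as such a normal at points arbitrarily close to $0$.
The $n+k$ vectors $e_l$ sum to zero, while any $n+k-1$ of them are linearly independent.
By Theorem~\ref{T3}, $\tr_k=0<\tr_{k-1}$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AgrPalSch97}
Agrachev AA, Pallaschke D, Scholtes S. On Morse theory for piecewise smooth functions. J Dynam Control Systems. 1997;3:449--469.

\bibitem{AubEke84}
Aubin JP, Ekeland I. Applied nonlinear analysis. New York: Wiley; 1984.

\bibitem{Bjo95}
Bj\"orner A. Topological methods. In: Handbook of combinatorics. Amsterdam: Elsevier; 1995. p.~1819--1872.

\bibitem{Cha81}
Chang KC. Variational methods for non-differentiable functionals and their applications to partial differential equations. J Math Anal Appl. 1981;80:102--129.

\bibitem{Cla83}
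Clarke FH. Optimization and nonsmooth analysis. New York: Wiley; 1983.

\bibitem{CuoKru}
Cuong ND, Kruger AY. Generalized separation of collections of sets. arXiv:2412.05336; 2024.

\bibitem{CuoKruTha}
Cuong ND, Kruger AY, Thao NH. Sequential extremal principle: refinements and applications. arXiv:2609.11232; 2026.

\bibitem{DGZ93}
Deville R, Godefroy G, Zizler V. Smoothness and renormings in Banach spaces. Harlow: Longman; 1993.

\bibitem{DiR}
Di Rocco S, Edwards PB, Eklund D, G\"afvert O, Hauenstein JD. Computing geometric feature sizes for algebraic manifolds. arXiv:2209.01654; 2022.

\bibitem{Eke74}
Ekeland I. On the variational principle. J Math Anal Appl. 1974;47:324--353.

\bibitem{Fab89}
Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ Carolin Math Phys. 1989;30:51--56.

\bibitem{Fan53}
Fan K. Minimax theorems. Proc Natl Acad Sci USA. 1953;39:42--47.

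\bibitem{GerRub97}
Gershkovich V, Rubinstein H. Morse theory for Min-type functions. Asian J Math. 1997;1:696--715.

\bibitem{Gui}
Guidolin A, Lerario A, Ren I, Scolamiero M. Morse theory of Euclidean distance functions from algebraic hypersurfaces. arXiv:2402.08639; 2024.

\bibitem{HurWal41}
Hurewicz W, Wallman H. Dimension theory. Princeton: Princeton University Press; 1941.

\bibitem{Kru05}
Kruger AY. Stationarity and regularity of set systems. Pac J Optim. 2005;1:101--126.

\bibitem{KruMor80}
Kruger AY, Mordukhovich BS. Extremal points and the Euler equation in nonsmooth optimization problems. Dokl Akad Nauk BSSR. 1980;24:684--687.

\bibitem{LazSol88}
Lazer AC, Solimini S. Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. Nonlinear Anal. 1988;12:761--775.

\bibitem{Mor06}
Mordukhovich BS. Variational analysis and generalized differentiation. I: Basic theory. Berlin: Springer; 2006.

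\bibitem{MorPha}
Mordukhovich BS, Phan HM. Rated extremal principles for finite and infinite systems. arXiv:1102.5304; 2011.

\bibitem{MorSha96}
Mordukhovich BS, Shao Y. Extremal characterizations of Asplund spaces. Proc Amer Math Soc. 1996;124:197--205.

\bibitem{Pel67}
Peleg B. Equilibrium points for open acyclic relations. Canad J Math. 1967;19:366--369.

\bibitem{Shi85}
Shi S. Ekeland's variational principle and the mountain pass lemma. Acta Math Sinica (NS). 1985;1:348--355.

\bibitem{Szu88}
Szulkin A. Ljusternik--Schnirelmann theory on $C^1$-manifolds. Ann Inst H Poincar\'e Anal Non Lin\'eaire. 1988;5:119--139.

\bibitem{ZheNg11}
Zheng XY, Ng KF. A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J Optim. 2011;21:886--911.

\end{thebibliography}
\end{document}
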